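# Tail Convexity under Aggregation: What Sums of Independent Risks Lose and Keep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case tail analysis replaces a parametric model by the assumption that the density is convex beyond a threshold. Since many losses are totals, we ask whether a sum of independent risks inherits this assumption from its terms. It need not. For a sum of i.i.d. risks with convex densities, the worst-case bound computed from exact inputs can be zero for an event of positive probability, at arbitrarily high thresholds. We then determine what survives, with no condition on the risks below their thresholds. If the convex tails have finite means, the density of the sum is non-increasing beyond the sum of the tail conditional expectations, and this location is asymptotically sharp. More generally, an independent sum loses at most one order of tail monotonicity, however many terms it has. The lost order still holds up to an explicit relative error that vanishes in the tail. Hence, at high thresholds, a vanishing inflation of the inputs makes the worst-case bound valid for all non-negative objectives.

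## 1. Introduction

The quantities whose extremes matter in risk management are often totals. An insurer's annual loss adds up the claims on its policies, and a retailer's demand adds up the orders of its customers.

Lam and Mottet (2017) bound tail quantities by optimizing over all densities that are convex beyond a threshold and match the distribution at that threshold. They support convexity by noting that the usual parametric families satisfy it. The law of a total rarely belongs to one of these families, so one would like to know whether the premise passes from the terms to their sum. Two situations show what is at stake.

**Example 1.** A portfolio has $n$ independent policies. Each produces either no loss or a loss with a convex density on $(0,\infty)$ and finite mean. Claim probabilities and severities may differ arbitrarily between policies. Does the density of the total eventually decrease, and if so, from which point on?

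**Example 2.** An analyst knows the law of $X_1+X_2$ exactly up to a high threshold. The two terms are i.i.d., with finite mean and a density that is convex on all of $(0,\infty)$. She computes the largest value of $P(X_1+X_2>c)$ over all convex extrapolations. Is it an upper bound?

We answer these questions for independent risks with arbitrary convex tails, and return to the examples in Section 7.

## 2. Our Approach and Main Contributions

We assume independence and a shape condition on each risk $X_i$ beyond a threshold $a_i$. The laws below the thresholds are arbitrary, and the tails need not be regularly varying, subexponential or in any domain of attraction. We obtain three results.

1. **Convexity can be lost.** One convex density has the property that none of its convolution powers of order $n\ge2$ has a convex tail. At arbitrarily high thresholds, the worst-case program for these sums is infeasible or understates a positive probability as zero (Theorem 1).

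2. **Monotonicity survives, from an explicit point.** For convex tails with finite means, the density of the sum is non-increasing beyond $\sum_iE[X_i\mid X_i\ge a_i]$ (Theorem 2). In particular, a sum of independent positive variables with convex densities has no mode above its mean.

3. **Only one order is lost, and only slightly.** A sum of risks with $k$-monotone tails has a $(k-1)$-monotone tail. It is also $k$-monotone up to a relative error controlled by a sum of truncated means, with a constant that depends only on $k$ (Theorem 3). This repairs the worst-case bound (Corollary 2). It also shows that asymptotic $k$-monotonicity is closed under convolution (Theorem 4).

For the second result, we erode each density separately until it is supported below its original mean, in such a way that the slope of the convolution beyond the total mean can only increase. For the third, we write each tail as a scale mixture and show that the term with the largest scale dominates.

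Section 3 reviews earlier work. Sections 4, 5 and 6 present the three results. Section 7 revisits the examples, and Section 8 concludes. Technical proofs are in the Appendix.

## 3. Related Work

### 3.1 Shape Constraints and Convolution

Popescu (2005) incorporates convexity into moment bounds. Mottet and Lam (2017) extend the worst-case tail program to higher orders of monotonicity, and Bai et al. (2023) study its conservativeness. These papers impose the shape condition directly on the variable of interest.

Convolution preserves symmetric unimodality (Wintner 1938) but not unimodality (Chung 1953). The densities that always preserve unimodality are the log-concave ones (Ibragimov 1956). Closest in aim to Theorem 2 is Eaton and Gleser (1989), who construct classes of distributions with non-increasing right tails that are closed under convolution. Modes of sums have also been located within special unimodal families, including Bernoulli sums (Darroch 1964), self-decomposable laws (Sato and Yamazato 1978) and gamma convolutions (Roosta-Khorasani and Székely 2016). Theorem 2 uses no symmetry, no parametric form and no unimodality of the sum.

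Tail asymptotics for convolved densities are available under assumptions on the rate of decay; see, e.g., Balkema et al. (1993) and Bingham et al. (2006). Matsui (2022) works with densities that are asymptotic to a non-increasing function. His Remark 3.14 leaves open whether that property is closed under convolution. The case $k=1$ of Theorem 4 shows that it is.

### 3.2 Literature Related to Our Methods

The scale mixture representation is due to Williamson (1956). The initial velocity of our erosion is the density times its Stein kernel (Stein 1986). We control the erosion with a tangent-line comparison, as in the consistency condition of Lam and Mottet (2017). Singling out the largest term is a standard heavy-tail device (e.g., Asmussen and Kroese 2006), which we apply to the mixing scales. The deletion argument in Lemma 3 is in the spirit of size-bias tail bounds (Arratia and Baxendale 2015).

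## 4. Formulation and the Loss of Convexity

### 4.1 Formulation

Let $D$ denote the distributional derivative and let $k\ge1$ be an integer. A variable $X$ with survival function $\bar F$ is **$k$-monotone beyond $a$** if
$$(-D)^{k+1}\bar F\ge0\quad\text{on }(a,\infty).$$
For $k=1$ this means a non-increasing density on $(a,\infty)$, and for $k=2$ a convex density. The condition makes $(-D)^k\bar F$ non-increasing, with limit zero because $\bar F$ is bounded. Each order therefore implies the lower ones.

Let the excess $Y$ have the law of $X-a$ given $X\ge a$, with $Y=0$ if that event is null. By Williamson's theorem, $X$ is $k$-monotone beyond $a$ if and only if
$$Y\overset d=TB,\qquad P(B>y)=(1-y)^k\quad(0\le y\le1),\tag{1}$$
for some scale $T\ge0$ independent of $B$. The event $T=0$ accounts for an atom at $a$.

Throughout, $X_1,\dots,X_n$ are independent, with thresholds $a_i$ and excesses $Y_i=T_iB_i$. Put
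$$S=\sum_iX_i,\qquad a=\sum_ia_i,\qquad m=a+\sum_iEY_i.$$
Given the set $I=\{i:X_i\ge a_i\}$ and the values $(X_i)_{i\notin I}$, we have
$$S\overset d=y+\sum_{i\in I}T_iB_i\quad\text{for a constant }y\le a.\tag{2}$$
In particular, $S$ has a density $f_S$ on $(a,\infty)$.

For a threshold $b$, write $\beta=P(S>b)$, $\eta=f_S(b)$ and $\nu=-(f_S)'_-(b)$. For $\kappa\ge1$, consider
$$\begin{aligned}\sup_f\quad&\int_b^\infty h(x)f(x)\,dx\\ \text{subject to}\quad&\beta\le\int_b^\infty f\le\kappa\beta,\qquad \eta\le f(b)=f(b+)\le\kappa\eta,\\&f_+'(b)\ge-\kappa\nu,\qquad f\ge0\text{ convex on }[b,\infty).\end{aligned}\tag{3}$$
With $\kappa=1$ this is the basic program of Lam and Mottet (2017). With $\kappa>1$ it is an instance of their program with interval inputs.

We use their Lemma 2, which concerns $\kappa=1$ and $\beta,\eta,\nu>0$. The program is then feasible if and only if $\eta^2\le2\beta\nu$. In the case of equality, its only feasible point is $(\eta-\nu(x-b))_+$.

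### 4.2 Failure of Closure

Take sequences $1=p_0>p_1>\cdots>0$ and $0<L_0<L_1<\cdots$ with $p_{j+1}/p_j\to0$ and $L_{j-1}/L_j\to0$. Let $T$ take values in $\{L_j\}$ with $P(T\ge L_j)=p_j$.

**Theorem 1.** *Let the $X_i$ be i.i.d. copies of $TB$, so that each is $k$-monotone beyond $0$. Let $n\ge2$.*

1. *The sum $S$ is not $k$-monotone beyond any threshold.*
2. *Let $k=2$, $L_j=2^{4\cdot3^j}$, and $p_j=2^{-5\cdot3^j}$ for $j\ge1$, so that $EX_1<\infty$. There are arbitrarily large thresholds at which (3) with $\kappa=1$ is infeasible. There are also arbitrarily large thresholds at which it is feasible and has value $0$ for $h=1_{(c,\infty)}$ and all large $c$, although $P(S>c)>0$.*

*Proof.* See Appendix A.1. ∎

In Part 1 the tail can be made as light as we please by choosing the $p_j$ small.

## 5. A Sharp Threshold for Monotonicity

### 5.1 Statement

By Theorem 1 with $k=1$, monotone tails do not guarantee a monotone tail for the sum. Convex tails do.

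**Theorem 2.** *Suppose that each of the independent risks $X_i$ has a convex density beyond $a_i$, and that $m<\infty$. Then $S$ has a non-increasing density on $(m,\infty)$.*

The threshold cannot be replaced by $a+c\sum_iEY_i$ for any $c<1$. A sum of $n$ standard exponentials has $a=0$, $m=n$ and mode $n-1$.

Independence cannot be dropped either. The exponential law contains a uniform component on every interval $[j,j+1]$. Coupling these components antithetically gives two exponential variables whose sum has an atom at every positive odd integer.

### 5.2 Main Mathematical Developments

The proof rests on a statement about a single density. Call a probability density $f$ on $[0,t]$ *regular* if $f(t)=0$ and $-f'$ is continuous, positive and non-increasing on $[0,t]$.

**Lemma 1.** *Let $f$ be regular with mean $\mu$. There are uniformly bounded, jointly measurable functions $f^s(x)$ and $w^s(x)$, $s\ge0$, vanishing for $x\notin[0,t]$, such that:*

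1. *$f^s=f-\int_0^sw^r\,dr\ge0$;*
2. *$Dw^s\le(\mu-x)f^s$ on $\mathbb R$;*
3. *for all large $s$, $f^s$ vanishes outside $[0,\mu]$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 2.* We must show that $E\varphi'(S)\ge0$ for every smooth $\varphi\ge0$ with compact support in $(m,\infty)$. By (2), it suffices to treat $S=\sum_iT_iB_i$ with $m=ES$.

Each $T_i$ is a limit in law, with convergence of means, of variables that live on a compact interval $[t_0,t]\subset(0,\infty)$ and have exactly one atom, at $t$. For such a scale, the density of $TB$ satisfies $-f'(x)=2E[T^{-2};T\ge x]$ on $[0,t]$ and is regular. The desired inequality passes to the limit. We may therefore assume that the terms have regular densities $f_i$, with means $\mu_i$.

Apply Lemma 1 to each $f_i$. Write $\sigma=x_1+\dots+x_n$ and
$$J(s)=\int_{\mathbb R^n}\varphi'(\sigma)\prod_if_i^s(x_i)\,dx.$$
Property 1, followed by property 2 in the variable $x_i$, gives
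$$\begin{aligned}J(0)-J(s)&=\int_0^s\sum_i\int\varphi'(\sigma)\,w_i^r(x_i)\prod_{j\ne i}f_j^r(x_j)\,dx\,dr\\&\ge\int_0^s\int\varphi(\sigma)\sum_i(x_i-\mu_i)\prod_jf_j^r(x_j)\,dx\,dr.\end{aligned}$$
The last expression is non-negative, since $\sum_i(x_i-\mu_i)=\sigma-m>0$ wherever $\varphi(\sigma)\neq0$. By property 3, $J(s)=0$ for large $s$. Hence $E\varphi'(S)=J(0)\ge0$. ∎

## 6. Approximate Preservation at Every Order

### 6.1 Statements

For $x>a$, define
$$\varepsilon(x)=\sum_{i=1}^nE\min\Big\{\frac{Y_i}{x-a},1\Big\}.$$
This function is continuous, non-increasing and tends to zero, without any moment assumption. It is at most $(m-a)/(x-a)$.

**Theorem 3.** *For every $k\ge1$ there is a constant $C_k$, depending only on $k$, with the following property. Suppose that each of the independent risks $X_i$ is $k$-monotone beyond $a_i$. Then $(-D)^k\bar F_S$ is given on $(a,\infty)$ by a locally bounded function $G$, and there is a non-increasing function $\psi\ge0$ such that*
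$$|G(x)-\psi(x)|\le C_k\,\varepsilon(x)\,\psi(x)\qquad\text{whenever }C_k\varepsilon(x)\le1.\tag{4}$$
*For $k=2$ one can take $C_2=64$, and $\psi-G$ is non-negative and continuous.*

For $k=2$, the order of the error cannot be improved. Let $n=2$, and let $X_i$ equal $B_i$ with probability $p$ and $0$ otherwise. Then $\varepsilon\le2p$, while
$$G(x)=4p(1-p)-p^2(4-8x+2x^2)\qquad(0<x<1).$$
As $p\to0$, this increases by a factor $1+\Theta(p)$ between $x=1/2$ and $x=1$.

Since (4) forces $G\ge0$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 3 with $k\ge2$, the sum $S$ is $(k-1)$-monotone beyond every $b>a$ with $C_k\varepsilon(b)\le1$.*

By Theorem 1, the order $k-1$ is the best possible for every $n\ge2$. Thus $3$ is the lowest order on the terms that guarantees a convex tail for their sum. Corollary 1 also shows that the property of being eventually $k$-monotone for every $k$ is closed under independent sums.

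When the terms are only convex, the worst-case program can still be used.

**Corollary 2.** *Suppose that the independent risks $X_i$ have convex densities beyond $a_i$. Let $b>a$ satisfy $64\varepsilon(b)<1$, and put $\kappa=(1-64\varepsilon(b))^{-1}$. Then (3) is feasible, and its value is at least $E[h(S);S\ge b]$ for every measurable $h\ge0$.*

*Proof.* Since $\psi-G$ is continuous, $\nu=G(b-)$ exists, and (4) gives $\psi(b-)\le\kappa\nu$. On $[b,\infty)$ we have $G\le\psi\le\kappa G$. So the convex function $f(x)=\int_x^\infty\psi$ satisfies $f_S\le f\le\kappa f_S$ and $f_+'(b)\ge-\kappa\nu$. It is feasible and dominates $f_S$. ∎

Finally, call $X$ **asymptotically $k$-monotone** if $(-D)^k\bar F=\chi\phi$ on some right half-line, where $\phi$ is positive and non-increasing and $\chi(x)\to1$ as $x\to\infty$.

**Theorem 4.** *For every $k\ge1$, a finite sum of independent asymptotically $k$-monotone variables is asymptotically $k$-monotone.*

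*Proof.* See Appendix A.3. ∎

### 6.2 Main Mathematical Developments

Fix $x>0$ and a list $\tau$ of at most $n$ non-negative scales, with positive entries $t_1\le\dots\le t_N$. Put
$$S_l=\sum_{i\le l}t_iB_i,\qquad \pi_l=P(S_{l-1}+t_l>x),\qquad R_l=\max_{1\le i\le l}t_i^{-k}\pi_i,\qquad R_0=0,$$
and
$$\omega(\tau)=t_N^{-k}\pi_N,\qquad R(\tau)=R_N,\qquad R^-(\tau)=R_{N-1}.$$
The last three quantities are taken to be zero if $N=0$. They are non-increasing in $x$. They are also at most $(n/x)^k$, because $\pi_l>0$ requires $t_1+\dots+t_l>x$.

Write $(k)_j=k(k-1)\cdots(k-j+1)$, and define
$$c_j=(k)_j+\sum_{r=1}^{j-1}(k)_r\,c_{j-r}\qquad(1\le j\le k).$$

The first lemma identifies $\omega$ as the main term for fixed scales.

**Lemma 2.** *On $(0,\infty)$, $(-D)^kP(S_N>x)$ is given by a function $G_\tau$ satisfying*
$$|G_\tau-k!\,\omega(\tau)|\le c_kR^-(\tau).$$
*For $k=2$, the difference $2\omega(\tau)-G_\tau$ is non-negative and continuous in $x$.*

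For a particular list, $R^-$ can be much larger than $\omega$. The second lemma shows that it is small on average.

**Lemma 3.** *Let $\mathbf T=(T_1,\dots,T_n)$ have independent non-negative entries, and suppose that $\delta=\sum_iE\min\{T_i/x,1\}<1/e$. Then*
$$ER^-(\mathbf T)\le\frac{\delta}{1-\delta}\Big(1+\sum_{r\ge1}(r+1)^k(e\delta)^{r-1}\Big)E\omega(\mathbf T).$$

Both lemmas are proved in Appendix A.3.

*Proof of Theorem 3.* Use (2) and condition also on $\tau=(T_i)_{i\in I}$. Let $G(x)$ and $\psi(x)$ be the expectations of $G_\tau$ and $k!\,\omega(\tau)$, both evaluated at $x-y$. The bound $(n/(x-a))^k$ on $\omega$ and $R^-$ justifies exchanging expectation and distributional derivative. Thus $G=(-D)^k\bar F_S$, and $\psi$ is non-increasing.

We have $\min\{T_iB_i/z,1\}\ge B_i\min\{T_i/z,1\}$ for $z>0$, and $EB_i=1/(k+1)$. For given $I$ and $y$, the quantity $\delta$ at the point $x-y$ is therefore at most $\bar\delta=(k+1)\varepsilon(x)$. If $\bar\delta<1/e$, Lemmas 2 and 3 give
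$$|G-\psi|\le c_kER^-\le\frac{(k+1)c_k}{k!}\cdot\frac{1+\sum_{r\ge1}(r+1)^k(e\bar\delta)^{r-1}}{1-\bar\delta}\;\varepsilon\,\psi.\tag{5}$$
For $\bar\delta\le1/6$, the factor in front of $\varepsilon\psi$ is bounded in terms of $k$ alone. Take $C_k$ to be the larger of this bound and $6(k+1)$.

For $k=2$ we have $c_2=6$. If $\varepsilon\le1/64$, then $\bar\delta\le3/64$ and $z=e\bar\delta<0.128$. The series in (5) equals $(4-3z+z^2)/(1-z)^3<5.5$. So the factor is less than $9\cdot6.5\cdot64/61<64$. The last assertion follows from Lemma 2 and dominated convergence. ∎

## 7. The Examples Revisited

**Example 1.** Take $a_i=0$. By Theorem 2, the density of the portfolio loss is non-increasing beyond the expected loss $m=ES$. Consequently,
$$P(c<S<d)\le\frac{d-c}{d-m}\,P(S>m)\qquad(m\le c<d).$$
Passing to the Poisson limit gives the same conclusions for every compound Poisson law whose severity has finite mean and a convex density on $(0,\infty)$.

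**Example 2.** The analyst's value need not be an upper bound, and by Theorem 1 raising the threshold does not guarantee one. Corollary 2 gives a remedy for every $b>64\,ES$. It suffices to solve (3) with $\kappa=(1-64\,ES/b)^{-1}$.

## 8. Conclusion

Tail convexity is not closed under sums of independent risks, and the worst-case bound can fail as a result. The sum does keep a monotone tail, which begins no later than the sum of the tail conditional expectations when these are finite. It also keeps convexity up to a vanishing relative error, which the interval form of the worst-case program can absorb.

Two questions remain. One is the best constant in Corollary 2: we have not optimized the value $64$, which confines the repair to high thresholds. The other is a sharp threshold, analogous to Theorem 2, beyond which a sum of $3$-monotone risks has a convex density.

## Appendix

### A.1 Proofs for Section 4

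*Proof of Theorem 1.* Fix $n$ and let $j\to\infty$. Call a term large if its scale is at least $L_j$. Given that exactly $r$ terms are large, $S/L_j=W_r+Z$. Here $W_r$ comes from the large terms, $Z$ is independent of $W_r$, and
$$0\le Z\le z_j:=nL_{j-1}/L_j\to0.$$

On $[0,1]$, a large term divided by $L_j$ has survival function $E[(1-yL_j/T)^k\mid T\ge L_j]$. This polynomial has coefficients within $O(p_{j+1}/p_j)$ of those of $(1-y)^k$. So for $r\ge1$, $P(W_r>y)$ is a polynomial of degree at most $rk$ on $[0,1]$. Its coefficients converge to those of $P(B_1+\dots+B_r>y)$.

For $z_j<y\le1$, the case $r=0$ contributes nothing to $P(S>L_jy)$. Summing over $r\ge1$ with binomial weights gives
$$\Phi_j(y):=\frac{P(S>L_jy)}{np_j(1-p_j)^{n-1}}=A_j(y)+\theta_j\big(V(y)+o(1)\big).\tag{6}$$
Here $A_j$ is the term $r=1$, a polynomial of degree at most $k$, while $\theta_j=(n-1)p_j/2$ and $V(y)=P(B_1+B_2>y)$. The symbol $o(1)$ stands for a polynomial of bounded degree whose coefficients tend to zero.

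*Part 1.* With $g(y)=k(1-y)^{k-1}$,
$$(-D)^{k+1}V(0+)=(-1)^k\sum_{i=0}^{k-1}g^{(i)}(0)\,g^{(k-1-i)}(0)<0,$$
because every product has sign $(-1)^{k-1}$. Hence $(-D)^{k+1}V(y_0)<0$ for some $y_0\in(0,1)$. Since $D^{k+1}A_j=0$, (6) shows that $(-D)^{k+1}\bar F_S<0$ near $L_jy_0$ for all large $j$.

*Part 2.* For these sequences, $z_j^2=o(p_j)$ and $p_{j+1}/p_j=p_j^2$. Therefore
$$A_j(y)=E(1+Z-y)^2+O(p_j^2)=(1+EZ-y)^2+o(\theta_j).$$
At the threshold $b=L_jy$, the quantity $2\beta\nu-\eta^2$ is a positive multiple of
$$2\Phi_j\Phi_j''-(\Phi_j')^2=\theta_j\big[4V+4(1-y)V'+2(1-y)^2V''+o(1)\big].$$
Here $V(y)=1-2y^2+\frac43y^3-\frac16y^4$. The limit of the bracket equals $-4$ at $y=0$ and $2/3$ at $y=1$.

So there are $0<y_1<y_2<1$ such that, for large $j$, $2\beta\nu-\eta^2$ is negative at $L_jy_1$ and positive at $L_jy_2$. By continuity it vanishes in between. By (6), $\beta,\eta,\nu>0$ throughout this range. The lemma quoted after (3) gives infeasibility at $L_jy_1$. At the zero, it gives a single feasible point, which has bounded support. Since $S$ is unbounded, the claim follows. ∎

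### A.2 Proofs for Section 5

*Proof of Lemma 1.* Measuring $x$ in units of $\mu$ and $s$ in units of $\mu^{-2}$, we may assume $\mu=1$. Then $t>1$. Put $q=-f'$.

Define the bounded operator $\mathcal Kg(x)=\int_0^x(1-y)g(y)\,dy$ on $C[0,t]$, and let
$$u(s,\cdot)=e^{-s\mathcal K}f,\qquad K=\mathcal Ku,\qquad Q=-\partial_xu.$$
Then $u(s,0)=f(0)>0$, and
$$\partial_su=-K,\qquad \partial_sK(s,x)=\int_0^x(y-1)K(s,y)\,dy,\qquad Q(s,x)=q(x)-(x-1)\int_0^su(r,x)\,dr.\tag{7}$$
With $A(x)=x-x^2/2$, integration by parts gives
$$K(s,x)=A(x)u(s,x)+\int_0^xA(y)Q(s,y)\,dy.\tag{8}$$
We will cut $u(s,\cdot)$ off at its first zero. The main task is to show that this zero moves continuously.

For $x\ge1$, write
$$v=x-1,\qquad \gamma=\tfrac12(1-v^2)_+,\qquad \rho=K(0,x)-\gamma f(x).$$
Note that $\gamma=A(x)$ for $1\le x\le2$.

**Step 1.** *For $1\le x<t$, we have $\rho>0$ and $2\rho q\ge vf^2$. The latter inequality is strict if $\gamma=0$.*

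Let $\ell=f(x)/q(x)>0$. Since $f$ has mean $1$ and lies above its tangent at $x$,
$$K(0,x)=\int_x^t(y-1)f(y)\,dy\ge q\Big(\frac{v\ell^2}2+\frac{\ell^3}6\Big).$$
Thus $\rho\ge qv\ell^2/2+q\ell(\ell^2/6-\gamma)$. If $\ell^2>6\gamma$, both inequalities hold strictly.

Otherwise $v<1$ and $\ell^2\le3(1-v^2)$. By (8) and the monotonicity of $q$,
$$\rho\ge q(x)\int_0^xA=\frac q6(1+v)^2(2-v)>0.$$
Since $(1+v)(2-v)-9v(1-v)=2(2v-1)^2\ge0$, we conclude that $\rho\ge\frac32qv(1-v^2)\ge qv\ell^2/2$.

**Step 2.** *If $u\ge0$ on a rectangle $[0,s_0]\times[0,x_0]$ with $x_0\le t$, then on that rectangle $K\ge0$, $Q>0$, and*
$$K\ge\rho+\gamma u\qquad\text{for }x\ge1.\tag{9}$$

Suppose first that also $Q\ge0$ on the rectangle. By (8), $K\ge0$ for $x\le2$. Moreover, $K$ is non-decreasing in $x$ for $x\le1$. For $0\le r\le\min\{1,x_0-1\}$,
$$K(s,1+r)-K(s,1-r)=\int_0^ry\,[u(s,1-y)-u(s,1+y)]\,dy\ge0.$$
For $1\le x\le\min\{2,x_0\}$, (7) therefore gives
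$$\begin{aligned}\partial_sK(s,x)&=\int_0^vr[K(s,1+r)-K(s,1-r)]\,dr-\int_v^1rK(s,1-r)\,dr\\&\ge-\gamma K(s,1-v)\ge-\gamma K(s,x).\end{aligned}$$

If $x_0>2$, this shows $\partial_sK(s,2)\ge0$. Hence $\partial_sK(s,x)\ge\int_2^x(y-1)K(s,y)\,dy$ for $2\le x\le x_0$. Since $K(0,\cdot)\ge0$, the maximum $M(s)$ of the negative part of $K(s,\cdot)$ on $[2,x_0]$ satisfies $M(s)\le t^2\int_0^sM$. By Gronwall's inequality, $M=0$.

So $K\ge0$ on the whole rectangle, and $\partial_sK\ge-\gamma K$ for $x\ge1$. As $\partial_su=-K$, the function $K-\gamma u$ is non-decreasing in $s$. This is (9).

For $1<x<t$, (9) yields
$$\frac{f(x)^2}2\ge\int_0^suK\,dr\ge\rho\int_0^su\,dr+\gamma\int_0^su^2\,dr.$$
Together with Step 1, this gives
$$v\int_0^su\,dr\le\frac{vf^2}{2\rho}\le q.$$
The first inequality is strict if $\gamma>0$, because $u(0,x)>0$. The second is strict if $\gamma=0$. By (7), $Q>0$. For $x\le1$, (7) gives $Q\ge q>0$ directly. If $x=x_0=t$, then $0\le u\le f(t)=0$, so $Q=q>0$.

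It remains to remove the assumption $Q\ge0$. At $s=0$ we have $Q=q>0$. If $\min_{x\le x_0}Q(s,x)$ first vanished at some $s_1\le s_0$, the argument above would apply on $[0,s_1]\times[0,x_0]$ and give a contradiction.

**Step 3.** *Construction.* Let
$$z(s)=\sup\{x\le t:\ u>0\text{ on }[0,s]\times[0,x)\}.$$
This function is positive and non-increasing, with $z(0)=t$. By Step 2, $u$ is non-increasing in both variables on $[0,s]\times[0,z(s)]$. Its minimum there is $u(s,z(s))$. This minimum is zero, by maximality if $z(s)<t$, and because $f(t)=0$ otherwise.

The function $z$ is right-continuous, since positivity of $u$ on a compact rectangle persists for a slightly longer time. For left-continuity, apply Step 2 on $[0,s]\times[0,z(s-)]$. There $u(s,\cdot)$ is non-negative and strictly decreasing, so it is positive on $[0,z(s-))$. Hence $z(s)=z(s-)$.

As long as $z(s)\ge1$, (9) gives $0\le u(s,1)\le f(1)-s\rho(1)$. Since $\rho(1)>0$, there is a finite $s^*$ with $z(s^*)=1$. Define
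$$f^s=u(s,\cdot)1_{[0,z(s))},\qquad w^s=K(s,\cdot)1_{[0,z(s))}\qquad(s\le s^*),$$
and put $f^s=f^{s^*}$ and $w^s=0$ for $s>s^*$.

Property 3 is clear. Property 1 holds because $z$ is continuous, so that $u(s,x)=0$ at the moment when $x$ leaves $[0,z(s))$. For $s\le s^*$, since $K(s,0)=0$,
$$Dw^s=(1-x)f^s-K(s,z(s))\,\delta_{z(s)}\le(1-x)f^s.$$
For $s>s^*$, we have $Dw^s=0\le(1-x)f^s$. This is property 2. ∎

### A.3 Proofs for Section 6

*Proof of Lemma 2.* The case $N=0$ is trivial. Let $P_l$ be the law of $S_l$, and let $G_{l,j}=(-D)^{j-1}P_l$ on $(0,\infty)$. Thus $G_{0,j}=0$ and $G_\tau=G_{N,k}$. For given $l$ and $1\le j\le k$, put
$$g_j(y)=(k)_j\,t_l^{-j}(1-y/t_l)^{k-j}\,1_{[0,t_l)}(y).$$
Then $g_1$ is the density of $t_lB_l$, and $-Dg_j=g_{j+1}-g_j(0)\delta_0$ for $j<k$. Differentiating $P_l=g_1*P_{l-1}$ repeatedly gives
$$G_{l,j}=g_j*P_{l-1}-\sum_{r=1}^{j-1}g_r(0)\,G_{l-1,j-r}\qquad\text{on }(0,\infty).\tag{10}$$
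This recursion defines versions that are jointly measurable in $x$ and the scales.

We have $0\le g_j*P_{l-1}\le(k)_jt_l^{-j}\pi_l$ and $g_r(0)=(k)_rt_l^{-r}$. Since $t_{l-1}\le t_l$, induction on $l$ gives
$$|G_{l,j}|\le c_j\,t_l^{k-j}R_l.\tag{11}$$

Now take $l=N$ and $j=k$. The first term in (10) equals
$$k!\,\omega-k!\,t_N^{-k}P(S_{N-1}>x),$$
and $t_N^{-k}P(S_{N-1}>x)\le R^-$. By (11), the sum in (10) has absolute value at most $\sum_{r=1}^{k-1}(k)_rc_{k-r}R^-$. Adding the two errors proves the bound.

For $k=2$,
$$2\omega-G_\tau=2t_N^{-2}P(S_{N-1}>x)+2t_N^{-1}G_{N-1,1}\ge0.$$
This is continuous on $(0,\infty)$, because the laws $P_l$ have no positive atoms and the densities $g_1$ are continuous except at zero. ∎

*Proof of Lemma 3.* Three facts follow from the definitions:

- $R\le\omega+R^-$.
- Inserting an entry into a list never decreases $R$.
- Inserting an entry no larger than the maximum never decreases $\omega$.

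Write $\mathbf T_{-A}$ for the list with the entries in $A$ deleted, and put $\delta_i=E\min\{T_i/x,1\}$.

*The largest scale exceeds $x$.* In this case $R^-(\mathbf T)=R(\mathbf T_{-\{i\}})$ for some $i$ with $T_i>x$. By independence,
$$E[R^-;\max\mathbf T>x]\le\sum_iP(T_i>x)\,ER(\mathbf T_{-\{i\}})\le\delta\,(E\omega+ER^-).\tag{12}$$

*The largest scale is at most $x$.* Suppose $R^->0$. Choose $l<N$ with $R^-=t_l^{-k}\pi_l$, and let $r=\lfloor t_N/t_l\rfloor\ge1$. Then
$$t_1+\dots+t_l>x\ge t_N\ge rt_l,$$
so $l>r$.

Delete any set $A$ of $r$ entries among $t_1,\dots,t_l$. The remaining $l-r$ of these entries, in increasing order, dominate $t_1,\dots,t_{l-r}$. The maximum of the list is still $t_N$. Also $S_{l-1}+t_l\le S_{l-r}+t_N$. Hence
$$\omega(\mathbf T_{-A})\ge t_N^{-k}P(S_{l-r}+t_N>x)\ge t_N^{-k}\pi_l\ge(r+1)^{-k}R^-.$$
Choosing the elements of $A$ one at a time, we also have
$$\sum_A\prod_{i\in A}t_i\ge\frac1{r!}\prod_{j=0}^{r-1}(x-jt_l)\ge\frac1{r!}\prod_{j=0}^{r-1}\Big(x-\frac{jx}r\Big)=\Big(\frac xr\Big)^r.$$
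In the original labels, these two inequalities imply
$$R^-1_{\{\max\mathbf T\le x\}}\le\sum_{r=1}^{n-1}(r+1)^kr^r\sum_{|A|=r}\omega(\mathbf T_{-A})\prod_{i\in A}\min\{T_i/x,1\}\,1_{\{T_i\le\max\mathbf T_{-A}\}}.$$

Condition on $\mathbf T_{-A}$. A non-decreasing and a non-increasing function of $T_i$ have non-positive covariance. So for every $M$,
$$E[\min\{T_i/x,1\};T_i\le M]\le\delta_iP(T_i\le M).$$
The expectation of the term indexed by $A$ is therefore at most
$$\prod_{i\in A}\delta_i\cdot E\big[\omega(\mathbf T_{-A});\ T_i\le\max\mathbf T_{-A}\text{ for all }i\in A\big]\le\prod_{i\in A}\delta_i\cdot E\omega(\mathbf T).$$
Using $\sum_{|A|=r}\prod_{i\in A}\delta_i\le\delta^r/r!$ and $r^r/r!\le e^{r-1}$, we get
$$E[R^-;\max\mathbf T\le x]\le\delta\sum_{r\ge1}(r+1)^k(e\delta)^{r-1}E\omega.$$
Add (12) and solve for $ER^-$, which is finite. ∎

*Proof of Theorem 4.* Fix $\theta>0$. After rescaling $\phi_i$ and $\chi_i$ by constants, choose $a_i$ so that $(-D)^k\bar F_i=\chi_i\phi_i$ with $1\le\chi_i\le1+\theta$ on $(a_i,\infty)$. As in Section 4.1, the lower derivatives of $\bar F_i$ vanish at infinity. So $\bar F_i$ is the $k$-fold integral of $\chi_i\phi_i$ from $+\infty$.

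Replace this tail by the $k$-fold integral of $\phi_i$, and leave the measure on $(-\infty,a_i]$ unchanged. The result is a constant $\lambda_i>0$ times the law of a variable $\tilde X_i$ that is $k$-monotone beyond $a_i$.

The law of $X_i$, divided by $\lambda_i$, is recovered from that of $\tilde X_i$ by replacing each component density $g_1$ of the mixture (1) by $\hat g_1$. Here $\hat g_j$ vanishes for $y<0$, and for $y\ge0$,
$$\hat g_k(y)=\chi_i(a_i+y)g_k(y),\qquad \hat g_j(y)=\int_y^\infty\hat g_{j+1}\quad(j<k).$$
We have $g_j\le\hat g_j\le(1+\theta)g_j$, so the corresponding convolutions satisfy $P_l\le\hat P_l\le(1+\theta)^lP_l$. Identity (10) holds with hats, and (11) holds with an extra factor $(1+\theta)^l$. Therefore
$$k!\,\omega-(1+\theta)^nc_kR^-\le\hat G_{N,k}\le(1+\theta)^n(k!\,\omega+c_kR^-).$$

Average as in the proof of Theorem 3, and use the second inequality in (5). With $\lambda=\prod_i\lambda_i$, the function $G=(-D)^k\bar F_S$ satisfies
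$$(1-o(1))\,\lambda\psi\le G\le\big((1+\theta)^n+o(1)\big)\lambda\psi$$
almost everywhere as $x\to\infty$. Here $\psi$ is non-increasing, and it is positive because the scales are unbounded.

Let $\phi(x)=\operatorname{ess\,sup}_{y>x}G(y)$, which does not depend on $\theta$. Then $(1+\theta)^{-n}-o(1)\le G/\phi\le1$ almost everywhere. Since $\theta$ is arbitrary, $G/\phi\to1$ outside a null set, as required.

For $k=1$ no exceptional set is needed. Far enough to the right, the convolution of two eventually bounded densities is a sum of convolutions of an integrable function with a bounded one. So $G$ and $\phi$ are continuous there, and the equivalence holds pointwise, as in the definition of Matsui (2022). ∎
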